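\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algo}{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\frakg}{\mathfrak{g}}
\newcommand{\Lap}{\mathbf{L}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dv}{div}

\title{Convergence of Consensus Protocols for the\\
Riemannian Center of Mass on Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kraisler, Talebi and Mesbahi proposed a gradient tracking protocol for the Riemannian Center of Mass (RCM) on Lie groups with a bi-invariant metric, and proved that it converges when the group is $\R^n$. In this paper, we prove exponential convergence on every such group and every connected graph, with no assumption on the trajectory. We first show that the unmodified protocol converges when the data and initial states of the $N$ agents lie in a ball of radius $N^{-\alpha}$, up to logarithmic factors, where $\alpha=(2-\sqrt2)/4$. This exponent is sharp on every group other than $\R^n$. We then lift the restriction in two ways. With one sufficiently large gain, the protocol converges for any radius below the convexity radius. Finally, a saturated protocol that uses no information about the network converges for any radius below one third of the convexity radius, at an asymptotic rate proportional to the algebraic connectivity.
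\end{abstract}

\begin{IEEEkeywords}
\textit{Consensus on Lie Groups, Karcher Mean, Gradient Tracking, Region of Attraction}
\end{IEEEkeywords}

\section{Introduction}

Networks of cameras, satellites and robots often need to agree on the average of measurements that lie in a Lie group. The natural average is the Riemannian Center of Mass (RCM), which is unique when the data lie in a ball of radius less than the convexity radius $r^*$ \cite{afsari}. Riemannian consensus \cite{tron} brings the agents to a common point, but generally not to the RCM. The method of \cite{tron2} reaches the RCM by running a consensus subroutine at each step.

Kraisler, Talebi and Mesbahi \cite{ktm} removed the subroutine by tracking the average gradient in the Lie algebra. They showed that a trajectory which converges inside a convex ball containing the data must converge to the RCM. Their main theorem proves convergence in $\R^n$, and they left the other groups open.

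Later guarantees concern other algorithms, for more general costs. Nguyen and Uribe \cite{nguyen} obtain sublinear rates with diminishing steps. Wang and Ren \cite{wang} prove confinement and exponential convergence for a discontinuous protocol on $SO(3)$ over trees, with a gain ratio that grows with the number of agents. Sahinoglu, Cai and Shahrampour \cite{hrgt} prove linear convergence of a discrete gradient tracking method on embedded manifolds. They use small, network-dependent steps and assume that the iterates stay in a convex ball about the minimizer. We know of no convergence proof for the protocol of \cite{ktm} on a curved group.

In this paper, we give such a proof and determine the range of data for which it can hold. Let $\alpha=(2-\sqrt2)/4\approx0.146$. For $N$ agents, the unmodified protocol converges on every graph from balls of radius $N^{-\alpha}$, up to logarithmic factors (Theorem~\ref{thm:main}). Above this scale it can run into the cut locus (Theorem~\ref{thm:sharp}). One gain, depending on $N$, restores convergence for any radius below $r^*$ (Theorem~\ref{thm:gain}). A saturated protocol needs no gain and works on all graphs for any radius below $r^*/3$ (Theorem~\ref{thm:sat}). In each convergence theorem, confinement of the trajectory is proved. The main difficulty is to control the noncommutative terms without losing a power of the degree or of the spectral gap; this is done in Lemma~\ref{lem:nonlinear}.

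We collect background in \S\ref{sec:background} and describe the two protocols in \S\ref{sec:alg}. The theorems and their proofs are in \S\ref{sec:results}, and \S\ref{sec:conclusion} lists what remains open.

\section{Problem Statement and Background}\label{sec:background}

Let $\calG$ be a connected Lie group with a bi-invariant metric, and let $G=([N],E)$ be a connected, undirected, simple graph with $N\ge2$. Agent $i$ holds a point $z_i\in\calG$ and communicates only with its neighbors $j\sim i$. We want every state $x_i(t)\in\calG$ to converge to the RCM $\bar z$, the minimizer of
\[
 f(y):=\frac1{2N}\sum_{i=1}^N\dist(y,z_i)^2 .
\]

\subsection{Riemannian Geometry}

With $\Delta\ge0$ the largest sectional curvature, the convexity radius is $r^*:=\frac12\min\{\mathrm{inj}(\calG),\pi/\sqrt\Delta\}$. Balls of smaller radius are geodesically convex. If the data lie in an open ball $\calB$ of radius less than $r^*$, then $\bar z$ is unique, lies in $\calB$, and is the only zero of $\nabla f$ in $\calB$ \cite[Thm.~2.1]{afsari}. As in \cite{ktm}, $\calC\subset\calG^N$ denotes the set of all such data. We also use Hessian comparison \cite[Ch.~11]{lee}: if $\Delta=1$, then at distance $d\in(0,2r^*)$ from a point, the Hessian of the distance to that point is at least $\cot d$ on vectors orthogonal to the radial direction.

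\subsection{Lie Groups}

We identify tangent vectors with elements of the Lie algebra $\frakg$ by left translation, and write $|\cdot|$ for the Euclidean norms on $\frakg$ and $\frakg^N$. The geodesics through the identity $e$ are the curves $\Exp(ta)$. Off the cut locus of $e$, $\Log$ denotes the shortest preimage under $\Exp$, and
\[
 \nabla_x\tfrac12\dist(x,y)^2=\Log(y^{-1}x)=-\Log(x^{-1}y).
\]
By \cite{milnor}, $\calG$ is isomorphic to the product of a compact group and a vector space, each $\ad_a$ is skew-symmetric, and an orthonormal pair $a,b$ has sectional curvature $|[a,b]|^2/4$. Hence $\ad_a$ has norm at most $2\sqrt\Delta\,|a|$. The differential of $\Exp$ at $a$ is $T_a:=\int_0^1e^{-t\ad_a}dt$.

\subsection{Graph Laplacians}

The Laplacian $\Lap$ of $G$ has its spectrum in $[0,N]$, and its smallest positive eigenvalue satisfies $\lambda_2\ge N^{-2}$. For $2\le p<\infty$, the numerical range of $\Lap$ on complex $\ell^p$ lies in the sector
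\[
 S_p:=\{\lambda:|\arg\lambda|\le\arcsin(1-2/p)\}.
\]
This is a theorem of Liskevich and Perelmuter for generators of symmetric Markov semigroups \cite{lp}; see also \cite{hkv}. Consequently,
\begin{equation}\label{eq:sector}
 \|(\Lap-\lambda)^{-1}\|_{p\to p}\le1/\mathrm{dist}(\lambda,S_p),\qquad\lambda\notin S_p .
\end{equation}

\section{The Algorithms and their Derivation}\label{sec:alg}

Let $\omega_i\in\frakg$ be the velocity of $x_i$. Define
\[
 g_i:=\sum_{j\sim i}\Log(x_j^{-1}x_i),\qquad u_i:=\Log(z_i^{-1}x_i).
\]
Then $\sum_ig_i=0$, and $g$ is the gradient of the consensus error $\varphi:=\frac12\sum_{\{i,j\}\in E}\dist(x_i,x_j)^2$.

\subsection{Gradient Tracking}

\begin{algo}\label{alg:gt}
Given a gain $\kappa>0$ and initial states $x(0)$, set $w(0)=0\in\frakg^N$ and let
\[
 \omega=-\kappa g-v,\qquad\dot w=\kappa\Lap v,\qquad v=u-w .
\]
\end{algo}

The protocol of \cite{ktm} is the case $\kappa=1$, with default initialization $x(0)=z$. Note that $\sum_iw_i=0$ at all times. We say that a trajectory \emph{breaks down} if some $x_i$ reaches the cut locus of $z_i$ or of a neighbor, where the right-hand side is undefined.

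In $\R^n$ and for $\kappa=1$, the dynamics are governed by the matrix polynomial
\[
 P(s):=(s+\Lap)^2+s .
\]
On the $\lambda$-eigenspace of $\Lap$ it equals $(s+a_\lambda)(s+b_\lambda)$, where
\[
 a_\lambda=\Big(\sqrt{\lambda+\tfrac14}-\tfrac12\Big)^2,\quad
 b_\lambda=\Big(\sqrt{\lambda+\tfrac14}+\tfrac12\Big)^2 .
\]
The Euclidean convergence rate is thus $\gamma_G:=\min\{1,a_{\lambda_2}\}$. Since $a_\lambda\approx\lambda^2$ for small $\lambda$, the slow modes resemble those of $e^{-t\Lap^2}$, which in general has no maximum principle \cite{gm}. Confinement to a convex ball is therefore the central issue.

\subsection{A Saturated Protocol}

Let $\Pi$ be the nearest-point projection of $\frakg$ onto the closed ball of radius $R_0:=2r^*/3$ about $0$.

\begin{algo}\label{alg:sat}
Set $w(0)=0\in\frakg^N$ and let
\[
 x_i=z_i\Exp(\Pi w_i),\qquad\dot w_i=\sum_{j\sim i}\Log(x_i^{-1}x_j).
\]
\end{algo}

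Without $\Pi$ we would have $u=w$ and hence $\sum_iu_i=0$, so that agreement would force $\nabla f=0$. This is the zero-gradient-sum principle of Lu and Tang \cite{zgs}, carried to the Lie algebra. The projection keeps each agent near its own data point. We will show that it is active only for a finite time.

\section{Main Results}\label{sec:results}

We first treat the unmodified protocol and then the two modifications. Throughout,
\[
 \alpha:=\frac{2-\sqrt2}{4},\qquad\Lambda:=1+\log N .
\]
The letters $c,C$ denote positive constants that may change from line to line.

\begin{theorem}[Convergence on Lie groups]\label{thm:main}
There are $c,C>0$, depending only on $\calG$, such that the following holds on every connected graph. Suppose that all $z_i$ and $x_i(0)$ lie in a ball of radius
\[
 r\le c\,N^{-\alpha}\Lambda^{-12}.
\]
Then the trajectory of Algorithm~\ref{alg:gt} with $\kappa=1$ exists for all $t\ge0$ and satisfies $\dist(x_i(t),\bar z)\le C\Lambda^6N^\alpha r$. Moreover, for each $i$ and each $\gamma<(1-C\sqrt r)\gamma_G$,
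\[
 \dist(x_i(t),\bar z)+|w_i(t)-\Log(z_i^{-1}\bar z)|=O(e^{-\gamma t}).
\]
\end{theorem}

\begin{proof}
Constants in this proof depend only on $\calG$. Set
\[
 \delta:=1/(10\Lambda),\qquad1/p:=\alpha+\delta ,
\]
so that $4<p<7$ and $N^{1/p}\le e^{1/10}N^\alpha$. Write $\|\xi\|:=(\sum_i|\xi_i|^p)^{1/p}$, and use the same symbol for the operator norm. We will bound the length of the trajectory in this norm.

\emph{Step 1: Coordinates.}
After a left translation, $\bar z=e$. Write $z_i=\Exp\zeta_i$ and $x_i=\Exp\xi_i$. Then
\[
 Z_0:=\|\xi(0)\|+\|\zeta\|\le5N^\alpha r .
\]
Near the origin of $\frakg^2$, the map
\[
 Q(a,b):=\Log(\Exp(-b)\Exp a)-(a-b)
\]
is smooth and antisymmetric, and it vanishes when $a=b$, $a=0$ or $b=0$. Integrating $\partial_1Q(\cdot,b)$ from $b$ to $a$ gives
\begin{equation}\label{eq:Q}
 Q(a,b)=\mathcal E(a,b)(a-b),\qquad\mathcal E(0,0)=0,
\end{equation}
with $\mathcal E$ smooth and matrix-valued. Define
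\[
 n_i(\xi):=\sum_{j\sim i}Q(\xi_i,\xi_j),\qquad\rho_i:=Q(\xi_i,\zeta_i)-\zeta_i,
\]
and $\beta:=\dot\xi-\omega$. Then $g=\Lap\xi+n$ and $u=\xi+\rho$. With $F:=\beta-n$, the dynamics read
\begin{equation}\label{eq:coords}
 \dot\xi=-\Lap\xi-v+F,\quad\dot w=\Lap v,\quad v=\xi+\rho-w .
\end{equation}
Let $\epsilon>Z_0$ be small, to be fixed below, and suppose that $\|\xi\|\le\epsilon$ on $[0,T]$. Since $\omega_i=T_{\xi_i}\dot\xi_i$ and $\partial_1Q(0,0)=0$, we have $\|\rho(0)\|\le2Z_0$ and
\begin{equation}\label{eq:small}
 \|\omega\|\le2\|\dot\xi\|,\qquad\|\beta\|+\|\dot\rho\|\le C\epsilon\|\dot\xi\|
\end{equation}
on this interval. The quantity to be bounded is
\[
 Z:=\|\xi(0)\|+\int_0^T\big(\|\dot\xi\|+\|\dot w\|\big)dt .
\]

\emph{Step 2: Variation of constants.}
Regard \eqref{eq:coords} as a linear system with inputs $F$ and $\rho$, continued past $T$ with compact support. Its Laplace transform is
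\[
 (s+\Lap)\hat\xi+\hat v=\xi(0)+\hat F,\qquad(s+\Lap)\hat v=s\hat\xi+s\hat\rho .
\]
Solving, we find
\begin{equation}\label{eq:laplace}
\begin{aligned}
 P\hat\xi&=(s+\Lap)(\xi(0)+\hat F)-s\hat\rho,\\
 P\hat v&=s(\xi(0)+\hat F)+(s+\Lap)s\hat\rho .
\end{aligned}
\end{equation}
Let $U(t)$ be the inverse transform of $P(s)^{-1}$. On the $\lambda$-eigenspace,
\begin{equation}\label{eq:U}
 U(t)=(e^{-a_\lambda t}-e^{-b_\lambda t})/(b_\lambda-a_\lambda).
\end{equation}
Put $K_1:=\ddot U+\Lap\dot U$, $K_2:=\Lap\dot U$, $K_3:=\dot U$ and $K_4:=\Lap\dot U+\Lap^2U$. As $U(0)=0$ and $\dot U(0)=I$, \eqref{eq:laplace} gives
\begin{equation}\label{eq:duhamel}
\begin{aligned}
 \dot\xi&=K_1\xi(0)+F+K_1*F-K_3\rho(0)-K_3*\dot\rho,\\
 \dot w&=K_2\xi(0)+K_2*F+K_4\rho(0)+K_4*\dot\rho .
\end{aligned}
\end{equation}
Both $\dot U$ and $\Lap U$ vanish at infinity, so
\begin{equation}\label{eq:cancel}
 \int_0^\infty K_1\,dt=-I,\qquad\int_0^\infty K_2\,dt=0 .
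\end{equation}
We need two estimates, whose proofs are given at the end of the section. Let $\mu_t:=\max\{t^{-1},t^{-1/2}\}$.

\begin{lemma}\label{lem:kernel}
The integral over $(0,\infty)$ of
\[
 \Theta(t):=\sum_{j=1}^4\|K_j(t)\|+t\sum_{j=1}^2\|K_j(t)(\mu_t+\Lap)\|
\]
is at most $C\Lambda^6$.
\end{lemma}

\begin{lemma}\label{lem:nonlinear}
There is $\epsilon_0=\epsilon_0(\calG)>0$ with the following property. Let $\xi,\omega,v,\xi',\omega',v'\in\frakg^N$ satisfy $\|\xi\|,\|\xi'\|\le\epsilon\le\epsilon_0$ and
\[
 \Lap\xi+n(\xi)=-\omega-v,\qquad\Lap\xi'+n(\xi')=-\omega'-v' .
\]
Then, for every $\mu>0$,
\[
 \|(\mu+\Lap)^{-1}(n(\xi)-n(\xi'))\|\le C\epsilon\,(\|\xi-\xi'\|+B),
\]
where $B:=2(\|\omega\|+\|\omega'\|)/\mu+(\|\Lap v\|+\|\Lap v'\|)/\mu^2$.
\end{lemma}

\emph{Step 3: The length is finite.}
Extend $\xi,\omega,v,n$ by zero to negative times, and let $D_hn(t):=n(t)-n(t-h)$. For $h>0$,
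\[
 \int_0^T\|\xi(t)-\xi(t-h)\|\,dt\le hZ .
\]
Apply Lemma~\ref{lem:nonlinear} at the times $t$ and $t-h$, with $\mu=\mu_h$. Using \eqref{eq:small}, $\Lap v=\dot w$ and $\mu_h^{-1},\mu_h^{-2}\le h$, we obtain
\begin{equation}\label{eq:diff}
 \int_0^T\|(\mu_h+\Lap)^{-1}D_hn(t)\|\,dt\le C\epsilon hZ .
\end{equation}
We now use the cancellation familiar from maximal regularity theory \cite{lunardi}. By \eqref{eq:cancel}, the contributions of $n$ to the two lines of \eqref{eq:duhamel} are
\[
 \int_0^\infty K_j(h)\,D_hn(t)\,dh,\qquad j=1,2 .
\]
Insert $(\mu_h+\Lap)(\mu_h+\Lap)^{-1}$ between the two factors. By \eqref{eq:diff} and Lemma~\ref{lem:kernel}, each contribution has $L^1(0,T)$ norm at most $C\Lambda^6\epsilon Z$. Young's inequality, \eqref{eq:small} and Lemma~\ref{lem:kernel} bound the other terms of \eqref{eq:duhamel}. Altogether,
\[
 Z\le C_1\Lambda^6(Z_0+\epsilon Z).
\]
Fix $\epsilon:=1/(2C_1\Lambda^6)$, first enlarging $C_1$ so that $2\epsilon<r^*$ and the earlier smallness requirements hold. Then $Z\le2C_1\Lambda^6Z_0$. If $c$ is small enough, this bound and $Z_0$ are both at most $\epsilon/2$. Since $\|\xi(t)\|+\|w(t)\|\le Z$ on $[0,T]$, the norm $\|\xi\|$ can never reach $\epsilon$. The solution is therefore global, obeys the stated bound, and has finite length. In particular it converges to an equilibrium.

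\emph{Step 4: Limit and rate.}
We identify the limit as in \cite[Prop.~1]{ktm}. There, $\Lap v=0$ and $v=-g$, and $\sum_ig_i=0$ forces $v=g=0$. By \eqref{eq:Q}, $\langle g,\xi\rangle\ge\frac12\langle\Lap\xi,\xi\rangle$, so the agents agree. As $\sum_iu_i=\sum_iw_i=0$, their common state is a zero of $\nabla f$ within distance $\epsilon$ of $e$. Hence it is $\bar z$, and $w_i=\Log(z_i^{-1}\bar z)$.

On the invariant set $\sum_iw_i=0$, the linearization at this equilibrium is
\[
 \dot\xi=-\Lap\xi-v,\quad\dot{\tilde w}=\Lap v,\quad v=J\xi-\tilde w,
\]
with $\sum_i\tilde w_i=0$. Here $J$ is block diagonal with blocks $J_i=I+\partial_1Q(0,\zeta_i)$, so $\|J-I\|_{2\to2}\le\eta:=Cr<1$. An eigenvector with eigenvalue $s$ has $\xi\ne0$ and
\[
 P(s)\xi=-s(J-I)\xi .
\]
If $s=0$, then $\Lap\xi=v=0$ and $(\sum_iJ_i)\xi_1=0$, which is impossible as $\eta<1$. So $s\ne0$. Because $P(s)$ is normal, some eigenvalue $\lambda$ of $\Lap$ satisfies
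\[
 |s+a_\lambda|\,|s+b_\lambda|\le\eta|s| .
\]
Suppose that $\Re s>-(1-\sqrt\eta)\gamma_G$. Since $b_\lambda\ge1$, we get $|s+b_\lambda|>\sqrt\eta$. Since $a_\lambda=0$ or $a_\lambda\ge\gamma_G$, we get $|\Re s+a_\lambda|\ge\sqrt\eta\,|\Re s|$, and so $|s+a_\lambda|\ge\sqrt\eta\,|s|$. These bounds contradict the last display. Thus all eigenvalues have real part at most $-(1-\sqrt\eta)\gamma_G$, and the rate follows from linearized stability.
\end{proof}

\begin{remark}
On $\R^n$ the dynamics are linear, so any data can be scaled to make $r$ small. Theorem~\ref{thm:main} therefore contains \cite[Thm.~1]{ktm}. On every other group, a restriction on the radius is necessary.
\end{remark}

\begin{theorem}[Sharpness]\label{thm:sharp}
Suppose that $\calG$ is not a vector space, and fix $\kappa>0$. For all large $N$ there are a connected graph on $N$ vertices and data in a ball of radius $CN^{-\alpha}\Lambda^{10}$ for which Algorithm~\ref{alg:gt}, started at $x(0)=z$, breaks down in finite time. Here $C$ depends only on $\calG$ and $\kappa$.
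\end{theorem}

\begin{proof}
We use a graph of exponential volume growth, guided by the effect of such growth on $L^p$ spectra \cite{dst}.

\emph{Step 1: The graph.}
Let $\ell$ be the largest integer with $5\ell^4e^\ell\le N$. Then $\ell\le\Lambda$ and $e^\ell\ge cN\Lambda^{-4}$. Take hubs $0,\dots,\ell^2$, and join hub $k-1$ to hub $k$ by $m_k:=\lceil\ell^2e^{k/\ell}\rceil$ internally disjoint paths of $\ell$ edges each. This uses at most $5\ell^4e^\ell$ vertices. Attach the remaining vertices as leaves to the last hub. The \emph{level} of a vertex is its distance from hub $0$.

\emph{Step 2: An approximate eigenvector.}
Set $\lambda_*:=(1+\ii)/4$ and
\[
 \sigma:=\kappa\ell^{-4}\lambda_*e^{\ii/\ell},\quad s:=-\sigma^2,\quad\lambda:=(\sigma+\sigma^2)/\kappa .
\]
Then $\Re s=\frac18\kappa^2\ell^{-8}\sin(2/\ell)\ge c\ell^{-9}$ and $\lambda=\ell^{-4}\lambda_*+O(\ell^{-5})$. Let $\phi$ be the function of the level with $\phi_0=1$ that solves $\Lap\phi=\lambda\phi$ at all levels below $\ell^3$. Put $q_j:=\ell^2(\phi_{j+1}-\phi_j)$ and $Y_j:=(\phi_j,q_j)^\top$. Then $q_0=-\ell^2\lambda/m_1$, and
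\begin{align*}
 q_j&=q_{j-1}-\ell^2\lambda\phi_j&&\text{if }\ell\nmid j,\\
 q_j&=(m_kq_{j-1}-\ell^2\lambda\phi_j)/m_{k+1}&&\text{if }j=k\ell .
\end{align*}
In the first case, the map $Y_{j-1}\mapsto Y_j$ is
\[
 I+\ell^{-2}\begin{bmatrix}0&1\\-\lambda_*&0\end{bmatrix}+O(\ell^{-3}).
\]
In the second it is $\mathrm{diag}(1,1-1/\ell)+O(\ell^{-2})$. Multiplying $\ell$ consecutive maps gives, uniformly in $k$,
\[
 Y_{k\ell}=\big(I+\ell^{-1}M+O(\ell^{-2})\big)Y_{(k-1)\ell},
\]
where $M=\left[\begin{smallmatrix}0&1\\-\lambda_*&-1\end{smallmatrix}\right]$. The eigenvalues of $M$ are $-\frac12\pm\frac{1-\ii}{2\sqrt2}$, with real parts $-\alpha$ and $\alpha-1$. In an eigenbasis of $M$, each factor thus has norm at most $1-\alpha/\ell+C\ell^{-2}$. After $\ell^2-1$ factors, we get $|Y_j|\le Ce^{-\alpha\ell}$ for $\ell^3-\ell\le j<\ell^3$.

Now redefine $\phi$ to be zero at all levels $\ge\ell^3-1$. Then $(\Lap-\lambda)\phi$ is supported on levels $\ell^3-2$ and $\ell^3-1$, whose vertices have degree two. Hence
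\begin{equation}\label{eq:quasi}
 \|\phi\|_\infty\ge1,\qquad\|(\Lap-\lambda)\phi\|_\infty\le Ce^{-\alpha\ell}.
\end{equation}

\emph{Step 3: Excursion on the line.}
On the group $\R$, the trajectory with data and initial state $\zeta$ is $S(t)\zeta$ for a bounded real matrix function $S$. Use \eqref{eq:laplace} with $F=0$, $\rho=-\zeta$ and $\kappa\Lap$ in place of $\Lap$. It gives
\[
 \kappa(\Lap-\lambda)(\kappa\Lap+s+\sigma)\hat S(s)=\kappa\Lap+s+1,
\]
and therefore
\[
 \phi=\kappa\big[I+(\sigma-1)(\kappa\Lap+s+1)^{-1}\big]\hat S(s)(\Lap-\lambda)\phi .
\]
Since $e^{-t\kappa\Lap}$ is stochastic, the bracket has $\ell^\infty$ operator norm at most $3$. Also $\|\hat S(s)\|_\infty\le\sup_t\|S(t)\|_\infty/\Re s$. By \eqref{eq:quasi},
\begin{equation}\label{eq:excursion}
 \sup_t\|S(t)\|_\infty\ge c\ell^{-9}e^{\alpha\ell}\ge cN^\alpha\Lambda^{-10}.
\end{equation}

\emph{Step 4: Transfer to $\calG$.}
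The compact factor of $\calG$ is nontrivial, so some unit vector $X\in\frakg$ generates a circle. The geodesics $\Exp(\pm tX)$ have a common finite cut time $\tau$. By \eqref{eq:excursion}, there are $t_1$ and $\zeta\in\R^N$ with $\|S(t_1)\zeta\|_\infty=2\tau$ and
\[
 \|\zeta\|_\infty<CN^{-\alpha}\Lambda^{10}<\tau/2 .
\]
Take $z_i=\Exp(\zeta_iX)$ and $y(t)=S(t)\zeta$. The trajectory on $\calG$ is $x_i=\Exp(y_iX)$ for as long as all $|y_i-\zeta_i|$, and all $|y_i-y_j|$ with $i\sim j$, are less than $\tau$. This holds at $t=0$ and fails at $t_1$. At the first time it fails, the trajectory breaks down.
\end{proof}

\begin{remark}
For $\kappa=1$, the largest radius that guarantees convergence on all graphs with $N$ vertices is thus $N^{-\alpha+o(1)}$, for instance on $SO(3)$. No fixed gain works on all of $\calC$ for all $N$. We make no claim about generalized solutions continued through the cut locus.
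\end{remark}

Next, we allow the gain to depend on $N$. The individual costs $\dist(\cdot,z_i)^2$ need not be convex on the balls considered here.

\begin{theorem}[Convergence on $\calC$]\label{thm:gain}
For every $r<r^*$ there is $\kappa_0=\kappa_0(\calG,r,N)$ such that the following holds for all $\kappa\ge\kappa_0$ and all connected graphs on $N$ vertices. If all $z_i$ and $x_i(0)$ lie in a ball of radius $r$, then the trajectory of Algorithm~\ref{alg:gt} exists for all $t\ge0$, and $x_i\to\bar z$ and $w_i\to\Log(z_i^{-1}\bar z)$ exponentially.
\end{theorem}

\begin{proof}
Translate the center of the ball to $e$, and let $H:=\frac12\dist(e,\cdot)^2$. We use the following facts, also proved at the end of the section.

\begin{lemma}\label{lem:geometry}
Let $r<R<r^*$, let $\calD$ be the closed ball of radius $R$ about $e$, and let $\dist(e,z_i)\le r$ for all $i$. There are $m,c>0$, depending only on $\calG$ and $R$, such that for $y,y'\in\calD$ and $x\in\calD^N$,
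\begin{gather}
 \langle\nabla H(y),\Log(y'^{-1}y)\rangle\ge H(y)-H(y'),\label{eq:convex}\\
 \sum_i\langle\nabla H(x_i),g_i\rangle\ge2m\varphi,\qquad|g|^2\ge c\lambda_2\varphi .\label{eq:PL}
\end{gather}
On $\calD$, the quantities $\dist(y,\bar z)^2$, $f(y)-f(\bar z)$ and $|\nabla f(y)|^2$ are comparable, with constants depending only on $\calG,r,R,N$.
\end{lemma}

Fix $r<r_1<R<r^*$. Constants may now depend on $\calG,r,N$, but not on $\kappa\ge1$. Consider the trajectory while it stays in $\calD^N$. Since $\sum_iw_i=0$, the mean $\bar v$ of the $v_i$ satisfies
\begin{equation}\label{eq:track}
 |\bar v-\nabla f(x_i)|\le C\sqrt\varphi\quad\text{for every }i .
\end{equation}

\emph{Step 1: Confinement.}
Diagonalizing $\dot w=\kappa\Lap(u-w)$ shows that $|w|,|v|\le C$. By \eqref{eq:PL},
\[
 \dot\varphi=-\kappa|g|^2-\langle g,v\rangle\le-c\kappa\varphi+C/\kappa ,
\]
so $\varphi\le C(e^{-c\kappa t}+\kappa^{-2})$. If $i$ maximizes $H(x_i)$, then $\langle\nabla H(x_i),g_i\rangle\ge0$ by \eqref{eq:convex}. Thus $\max_iH(x_i)$ grows at rate at most $C$, and it stays below $r_1^2/2$ up to a time $t_0>0$ independent of $\kappa$.

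For $t\ge t_0$ we have $\sqrt\varphi\le C/\kappa$. Let $\bar H$ be the mean of the $H(x_i)$. By \eqref{eq:PL}, \eqref{eq:track} and \eqref{eq:convex},
\begin{align*}
 \dot{\bar H}&\le-\langle\nabla H(x_1),\nabla f(x_1)\rangle+C/\kappa\\
 &\le r^2/2-\bar H+C/\kappa .
\end{align*}
For large $\kappa$ this keeps $\bar H\le r_1^2/2$, so that $H(x_i)\le r_1^2/2+C/\kappa<R^2/2$. No agent reaches the boundary of $\calD$, and the solution is global.

\emph{Step 2: Convergence.}
We combine the objective, consensus and tracking errors, as is done in discrete time in \cite{hrgt}. Put $V:=\sum_i(f(x_i)-f(\bar z))$, $A:=|\bar v|$, $B:=\sqrt\varphi$ and $D:=|v-\bar v\mathbf 1|$. We have $\sum_i\omega_i=-N\bar v$ and $|\omega|+|\dot u|\le C(\kappa B+A+D)$. Together with \eqref{eq:PL} and \eqref{eq:track}, this gives
\begin{align*}
 \dot V&\le-NA^2+CB(\kappa B+A+D),\\
 \dot\varphi&\le-c\kappa B^2+CBD,\\
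 \tfrac{d}{dt}\tfrac12D^2&\le-\kappa\lambda_2D^2+CD(\kappa B+A+D).
\end{align*}
Let $W:=V+M\varphi+\frac12D^2$. Choose the constant $M$ so large that the terms containing $\kappa$ sum to at most $-\frac12\kappa\lambda_2(B^2+D^2)$. For large $\kappa$, Young's inequality then yields $\dot W\le-(A^2+B^2+D^2)$. By Lemma~\ref{lem:geometry} and \eqref{eq:track}, $W\le C(A^2+B^2+D^2)$, so $W$ decays exponentially. The same two facts give $\dist(x_i,\bar z)^2+|v|^2\le CW$. Since $w=u-v$, both limits follow.
\end{proof}

Finally, the saturated protocol removes the dependence on the network from both the radius and the design.

\begin{theorem}[Convergence without tuning]\label{thm:sat}
Suppose that the data lie in a ball of radius $r<r^*/3$. On every connected graph, the trajectory of Algorithm~\ref{alg:sat} exists for all $t\ge0$, and
\[
 \dist(x_i(t),\bar z)=O(e^{-c\lambda_2t})\quad\text{for every }i,
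\]
where $c>0$ depends only on $\calG$ and $r$.
\end{theorem}

\begin{proof}
If $r^*=\infty$, then $\calG=\R^n$ and the protocol is $\dot x=-\Lap x$. So let $r^*<\infty$, and center the ball at $e$. By construction the states lie in the closed ball of radius $R:=r+R_0<r^*$, where Lemma~\ref{lem:geometry} applies. The right-hand side of $\dot w=-g$ is bounded and Lipschitz in $w$. Hence the solution is global and $|w|\le Ct$. Here and below, $C$ may depend on the graph.

Call agent $i$ \emph{saturated} if $|w_i|>R_0$. Such an agent has $\dist(e,x_i)\ge R_0-r>r$. By \eqref{eq:convex}, for all $j$,
\begin{equation}\label{eq:outward}
 \langle\nabla H(x_i),\Log(z_j^{-1}x_i)\rangle\ge\tfrac12R_0(R_0-2r)>0 .
\end{equation}

\emph{Step 1: Dissipation.}
Let $a_i$ be the component of $g_i$ orthogonal to $w_i$ if $i$ is saturated, and let $a_i:=g_i$ otherwise. Put $\theta_i:=\min\{1,R_0/|w_i|\}$. For almost every $t$,
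\[
 \tfrac{d}{dt}\Pi w_i=-\theta_ia_i,\qquad\omega_i=-\theta_iT_{\Pi w_i}a_i .
\]
The skew map $\ad_{\Pi w_i}$ has norm at most $2\sqrt\Delta R_0\le2\pi/3$. The symmetric part of $T_{\Pi w_i}$ is therefore at least $\frac{\sin(2\pi/3)}{2\pi/3}>\frac25$. Also, $T_{\Pi w_i}$ preserves $w_i^\perp$. It follows that
\begin{equation}\label{eq:dissipation}
 \dot\varphi=\langle g,\omega\rangle\le-\frac25\sum_i\theta_i|a_i|^2 .
\end{equation}
Thus $\int_0^\infty|a|^2(1+t)^{-1}dt<\infty$. Dominated convergence gives $T^{-1}\int_0^T|a|^2dt\to0$, and so $T^{-1}\int_0^T|a|\,dt\to0$.

\emph{Step 2: Agreement.}
Consider
\[
 \Psi:=\sum_i\langle w_i-\Pi w_i,\nabla H(x_i)\rangle .
\]
Only saturated agents contribute, and for them $w_i-\Pi w_i$ is a positive multiple of $u_i=\Pi w_i$. So $\Psi\ge0$ by \eqref{eq:outward}. We have $\frac{d}{dt}(w_i-\Pi w_i)=-g_i+\theta_ia_i$ and $|w_i-\Pi w_i||\omega_i|\le R_0|a_i|$. By \eqref{eq:PL},
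\[
 \dot\Psi\le-2m\varphi+C|a|
\]
almost everywhere. Averaging over $[0,T]$ shows that the time average of $\varphi$ tends to zero. Since $\varphi$ is nonincreasing, $\varphi\to0$.

\emph{Step 3: Saturation ends.}
Suppose that agent $i$ is saturated at a time when $\varphi$ is sufficiently small. By \eqref{eq:outward} and uniform continuity, $\langle\nabla H(x_i),u_j\rangle>0$ for every $j$. But $\sum_ju_j/\theta_j=\sum_jw_j=0$, a contradiction.

After a finite time, therefore, no agent is saturated. Then \eqref{eq:dissipation} and \eqref{eq:PL} give $\dot\varphi\le-c\lambda_2\varphi$. Moreover $\sum_ju_j=0$, so $|\nabla f(x_i)|\le C\sqrt\varphi$. Lemma~\ref{lem:geometry} now gives $\dist(x_i,\bar z)\le C\sqrt\varphi$.
\end{proof}

It remains to prove the three lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
At the cost of a factor depending on $\dim\frakg$, we may compute norms on scalar $\ell^p$. Since $1-2/p=1/\sqrt2-2\delta$, the half-angle of $S_p$ is at most $\pi/4-2\delta$. For $|\arg s|\le\pi/2+\delta$, factor
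\[
 P(s)=(\Lap+\sigma_+)(\Lap+\sigma_-),\quad\sigma_\pm:=\sqrt s\,(\sqrt s\pm\ii).
\]
We have $|\arg\sqrt s|\le\pi/4+\delta/2$ and $\Re(\sqrt s\pm\ii)>0$. Hence $|\arg\sigma_\pm|\le3\pi/4+\delta/2$, and $|\sigma_\pm|\ge c\max\{|s|,|s|^{1/2}\}$. The points $-\sigma_\pm$ are thus separated from $S_p$ by an angle of at least $\delta$. By \eqref{eq:sector},
\[
 |\sigma_\pm|\,\|(\Lap+\sigma_\pm)^{-1}\|+\|\Lap(\Lap+\sigma_\pm)^{-1}\|\le C\Lambda .
\]
If also $|s|\ge1/t$, this gives $\|\Lap^jP(s)^{-1}\|\le C\Lambda^2\mu_t^{j-2}$ for $j=0,1,2$.

The poles of $P^{-1}$ lie in $(-\infty,0]$. We may therefore invert the Laplace transform along the contour $\Gamma$ formed by the rays $\arg s=\pm(\pi/2+\delta)$, $|s|\ge1/t$, and the arc of radius $1/t$ that joins them through the positive axis. Since $\int_\Gamma|s^ke^{st}||ds|\le C(\delta t)^{-k-1}$ for $k\le2$, we obtain
\[
 \|\Lap^jU^{(k)}(t)\|\le C\Lambda^5t^{-k-1}\mu_t^{j-2},\qquad0\le j,k\le2 .
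\]
Using $t\mu_t\ge1$ and $t\mu_t^2\ge1$ in each term of $\Theta$, we find $\Theta(t)\le C\Lambda^5/t$. The interval $[N^{-4},N^5]$ thus contributes at most $C\Lambda^6$.

Outside this interval we use \eqref{eq:U}. Each term of $\Theta$ involves only operators $\Lap^jU^{(k)}$ with $1\le j+k\le3$. We have $1\le b_\lambda-a_\lambda\le b_\lambda\le2N+1$ and $t\mu_t\le1+t$, and passing from $\ell^2$ to $\ell^p$ costs at most $\sqrt N$. Hence
\[
 \Theta(t)\le CN^4(1+t)e^{-\gamma_Gt}.
\]
Finally, $\gamma_G\ge a_{N^{-2}}\ge N^{-4}/3$, because $a_\lambda b_\lambda=\lambda^2$. The integrals over $(0,N^{-4})$ and $(N^5,\infty)$ are therefore bounded by a constant.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nonlinear}]
We start with a discrete form of the classical $L^p$-dissipativity argument (see, e.g., \cite{cm}). Let $Y_i$ and $k_{ij}=-k_{ji}$ take values in a Euclidean space, and write $(\dv k)_i:=\sum_{j\sim i}k_{ij}$. We claim that if $|k_{ij}|\le\frac16|Y_i-Y_j|$ on every edge, then
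\begin{equation}\label{eq:accretive}
 \mu\|Y\|\le\|(\mu+\Lap)Y+\dv k\| .
\end{equation}
Indeed, let $\psi(a):=|a|^{p-2}a$. Its derivative is symmetric, with spectrum between $|a|^{p-2}$ and $6|a|^{p-2}$. Integrating along a segment gives $\psi(Y_i)-\psi(Y_j)=A_{ij}(Y_i-Y_j)$, where $A_{ij}$ is symmetric with spectrum in $[\nu_{ij},6\nu_{ij}]$ for some $\nu_{ij}\ge0$. Hence
\[
 \langle\psi(Y_i)-\psi(Y_j),\,Y_i-Y_j+k_{ij}\rangle\ge0 .
\]
Summing over edges yields $\sum_i\langle\psi(Y_i),(\Lap Y+\dv k)_i\rangle\ge0$, and H\"older's inequality proves \eqref{eq:accretive}. In particular, $\mathcal R:=(\mu+\Lap)^{-1}$ satisfies $\|\mathcal R\|\le1/\mu$ and $\|\mathcal R\Lap\|\le2$.

Now put $d:=\xi-\xi'$, $\theta:=\|d\|/\epsilon\le2$, $q_{ij}:=Q(\xi_i,\xi_j)$ and $q'_{ij}:=Q(\xi'_i,\xi'_j)$. Write $g=\Lap\xi+\dv q$ and $g'=\Lap\xi'+\dv q'$. The vector to be estimated is $y:=\mathcal R\dv(q-q')$. By \eqref{eq:Q} and $|d_i|\le\theta\epsilon$, there is $C_0=C_0(\calG)$ with
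\begin{align*}
 |q_{ij}|&\le C_0\epsilon|\xi_i-\xi_j|,\\
 |q_{ij}-q'_{ij}|&\le C_0\epsilon\big(|d_i-d_j|+\theta|\xi_i-\xi_j|\big).
\end{align*}
Let $\eta:=24C_0\epsilon$, and take $\epsilon_0$ so small that $\eta\le1/4$. Consider the $\frakg^3$-valued functions
\[
 Y:=(d,\ \theta\xi,\ y/\eta),\qquad k:=\big(q-q',\ \theta q,\ (q'-q)/\eta\big).
\]
They satisfy $|k_{ij}|\le(3C_0\epsilon+\frac1{12})|Y_i-Y_j|\le\frac16|Y_i-Y_j|$, and
\[
 (\mu+\Lap)Y+\dv k=\big(\mu d+g-g',\ \theta(\mu\xi+g),\ 0\big).
\]
Since $\theta\|\xi\|\le\|d\|$, inequality \eqref{eq:accretive} gives
\begin{equation}\label{eq:y}
 \|y\|\le\eta\big(2\|d\|+\|g-g'\|/\mu+\theta\|g\|/\mu\big).
\end{equation}
Next, $I=\mu\mathcal R+\mathcal R\Lap$ and the hypotheses imply
\[
 g-g'=\mu(\mathcal R\Lap d+y)-\mathcal R\Lap(\omega-\omega'+v-v'),
\]
so that
\begin{equation}\label{eq:g}
 \|g-g'\|/\mu\le2\|d\|+\|y\|+B .
\end{equation}
Apply \eqref{eq:y} and \eqref{eq:g} first with $(\xi',\omega',v')$ replaced by zero. Then $\theta\le1$, and $B$ does not increase. We get $\|g\|/\mu\le\frac52\epsilon+\frac12\|g\|/\mu+B$, that is, $\|g\|/\mu\le5\epsilon+2B$. In the general case, it follows that $\theta\|g\|/\mu\le5\|d\|+4B$. Substituting this and \eqref{eq:g} into \eqref{eq:y} gives
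\[
 \|y\|\le\eta\,(9\|d\|+5B+\|y\|).
\]
As $\eta\le1/4$, the last term can be absorbed on the left.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
By Hessian comparison, $H$ is $m$-strongly convex on $\calD$ for some $m>0$. This proves \eqref{eq:convex}, with an additional term $\frac m2\dist(y,y')^2$ on the right. Summing that stronger inequality over ordered pairs of neighbors gives the first part of \eqref{eq:PL}. Put $\xi_i:=\nabla H(x_i)=\Log x_i$. Since $\sum_ig_i=0$ and $\Log$ is Lipschitz on $\calD$,
\[
 2m\varphi\le\langle g,\xi\rangle\le|g|\sqrt{\langle\Lap\xi,\xi\rangle/\lambda_2}\le C|g|\sqrt{\varphi/\lambda_2},
\]
which is the second part.

For the last claim, we bound the Hessian of $f$ at $\bar z$ by a comparison argument of the kind used in \cite{afsari}. If $\Delta=0$, this Hessian is the identity. Otherwise scale the metric so that $\Delta=1$, and let $d_i:=\dist(\bar z,z_i)<\pi$. The Hessian is at least $\frac1N\sum_id_i\cot d_i$, with terms at $d_i=0$ read by continuity. The function $\chi:=\cos\dist(e,\cdot)$ satisfies $\chi''+\chi\le0$ along unit-speed geodesics in $\calD$. Integrating from $\bar z$ to $z_i$ gives
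\[
 \chi(z_i)\le\chi(\bar z)\cos d_i+\frac{\sin d_i}{d_i}\langle\nabla\chi(\bar z),\Log(\bar z^{-1}z_i)\rangle .
\]
Multiply by $d_i/\sin d_i\ge1$ and sum over $i$. The inner products cancel because $\nabla f(\bar z)=0$. We are left with $N\cos r\le\chi(\bar z)\sum_id_i\cot d_i$. As $0<\chi(\bar z)\le1$, the Hessian is at least $\cos r>0$.

The third derivatives of $f$ are bounded on $\calD$, uniformly in the data. The three quantities are therefore comparable on a ball of fixed size about $\bar z$. Outside that ball they are continuous and positive, since $\bar z$ is the only minimizer and the only critical point in $\calD$. Uniqueness also makes $\bar z$ continuous in the data, so compactness gives uniform constants.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

We have extended the Euclidean convergence theorem of \cite{ktm} to all connected Lie groups with a bi-invariant metric. Except on vector spaces, the worst-case convergence radius of the unmodified protocol is $N^{-(2-\sqrt2)/4}$, up to logarithmic factors. A gain depending on $N$ reaches any radius below $r^*$, and saturation reaches any radius below $r^*/3$ with no tuning. We have not optimized the logarithmic factors or the gain. It also remains open how far the constant $1/3$ can be raised for a protocol that uses no information about the network.

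\end{document}
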